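# Limits of Wasserstein Contraction for Mirror Langevin Sampling of Covariance Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic mirror Langevin dynamics has been proposed for sampling the $q\times q$ precision matrix in generalized linear mixed models, with guarantees derived from modified self-concordance and relative strong convexity. We show that for $q\ge2$, in the conjugate Wishart model and in standard mixed models with Wishart priors, no mirror map satisfies both hypotheses. Moreover, no mirror map or step size makes the chain exponentially contractive in the dual-space Wasserstein distance, even with an arbitrary prefactor. The obstruction is geometric: a pointed convex cone carries a contractive mirror Langevin algorithm, for some target whose score grows at most like the inverse distance to the boundary, if and only if the cone is polyhedral. For a Wishart posterior with effective sample size $N$ and starting points with spectrum in $[1/\kappa,1]$, the best one-step contraction rate of the full-batch algorithm over all mirror maps and step sizes is of order $\min\{1,N/(q\kappa)\}$, provided $q\ge 2$, $\kappa\ge4$ and $N\ge16q\log\kappa$. These results concern contraction and do not rule out convergence in weaker senses.

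## 1. Introduction

Bayesian inference in a generalized linear mixed model (GLMM) requires sampling the precision matrix of the random effects, which must stay positive definite. Baek & Berchuck (2026), hereafter BB, observed that unadjusted Langevin chains can diverge when such a constraint is removed by re-parameterization. They proposed stochastic mirror Langevin dynamics (SMLD) with the log-determinant barrier instead. Their error bound (Theorem 4.4), variance correction (Theorem 4.6) and ergodicity result (Lemma C.2) rest on showing that two coupled chains approach each other in the dual space.

This argument goes back to Zhang et al. (2020) and Li et al. (2022), and Tong et al. (2026) extend it to general stochastic gradients. Its key hypothesis is *modified self-concordance*: the square root of the Hessian of the mirror map is Lipschitz in the dual variable. In one dimension this is ordinary self-concordance. Zhang et al. (2020) note that the entropy violates it, and Li et al. (2022) show that it is not affine invariant and that its constant can be arbitrarily large. Those findings concern particular mirror maps, and leave open whether a better choice would restore the theory. To our knowledge, no obstruction valid for all mirror maps was known.

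We prove three results.

First, if a modified self-concordant mirror map grows at most logarithmically at a boundary point, then the normal cone there is polyhedral. In particular, for $q\ge 2$, no self-concordant barrier on the positive definite cone is modified self-concordant.

Second, contraction itself fails, so weaker hypotheses or better couplings cannot recover it. This applies to SMLD with exact conditional draws for Gaussian, logit, probit and Poisson mixed models with $q\ge2$ and normal–Wishart priors. For targets whose score grows at most like the inverse distance to the boundary, it leads to a characterization of polyhedral cones.

Third, for the Wishart posterior, we bound the one-step contraction rate of every mirror map on matrices with spectrum in $[1/\kappa,1]$. When the sample size is at least of order $q\log\kappa$, an explicit mirror map attains the bound up to an absolute constant, and its iterates never leave the cone.

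The first result is similar in spirit to the theorem of Walkup & Wets (1969), who characterize polyhedra by Lipschitz continuity of their cross-sections. Analyses based on functional inequalities or ordinary self-concordance (Chewi et al., 2020; Ahn & Chewi, 2021; Srinivasan et al., 2024) are not affected by our lower bounds.

Section 2 exhibits the problem in a conjugate example. Section 3 describes the algorithms and models. Section 4 states the results, and Section 5 discusses their scope. Proofs are in the Appendix.

**Notation.** The space $\mathbb S^q$ of symmetric matrices carries the trace inner product, and $\mathbb S^q_{++}$ is its positive definite cone. We write $\|\cdot\|$ for Euclidean and Hilbert–Schmidt norms, $\|\cdot\|_{op}$ for the operator norm, and $W_p$ for the $p$-Wasserstein distance. For a precision matrix $\Omega$ we set $\Sigma=\Omega^{-1}$. For a nonempty open convex set $\Theta\subsetneq\mathbb R^d$, $D(\theta)$ is the distance from $\theta$ to $\partial\Theta$. The normal cone at $\xi\in\partial\Theta$ is
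$$\mathcal N(\xi)=\{w:\langle w,\theta-\xi\rangle\le0\ \text{ for all }\theta\in\Theta\}.$$
We call $\xi$ *smooth* if $\mathcal N(\xi)$ is a single ray. The constant $C$ may change from line to line.

## 2. Motivation: The Log-determinant Barrier

We begin with the toy model of Section 5.1 of BB. Let $y_1,\dots,y_n$ be independent $\mathrm{Normal}_q(0,\Omega^{-1})$ vectors, and give $\Omega$ a Wishart prior with $n_0$ degrees of freedom. The negative log-posterior is
$$f(\Omega)=\langle Y,\Omega\rangle-\tfrac N2\log\det\Omega,\qquad N=n+n_0-q-1,$$
for a matrix $Y$ determined by the data and the prior. We call this the *Wishart model*.

Given a mirror map $\phi$, write $\vartheta=\nabla\phi(\Omega)$, $A(\vartheta)=\nabla^2\phi(\Omega)$ and $\|v\|_\vartheta=\langle v,A(\vartheta)v\rangle^{1/2}$. With step size $\epsilon$ and $h=\epsilon N/2$, a mirror Langevin step is
$$\vartheta\ \mapsto\ \vartheta-\epsilon Y+h\Sigma+\sqrt{2\epsilon A(\vartheta)}\,Z,$$
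where $Z$ is standard normal in $\mathbb S^q$. Subsampling only replaces $Y$ by a random matrix that does not depend on the state.

Start two steps from $\Omega$ and $\Omega'$ with the same $Y$, and let $\Delta$ denote differences between the starting points. The squared $W_2$ distance between the resulting Gaussian laws is
$$\mathcal W^2(\Omega,\Omega')=\|\Delta\vartheta+h\Delta\Sigma\|^2+\frac{4h}{N}\,b^2, \tag{1}$$
where $b$ is the $W_2$ distance between $\mathrm{Normal}(0,A(\vartheta))$ and $\mathrm{Normal}(0,A(\vartheta'))$. For any orthonormal family $(\tau_l)$, the triangle inequality in $L^2$ gives
$$b^2\ge\sum_l\big(\|\tau_l\|_\vartheta-\|\tau_l\|_{\vartheta'}\big)^2. \tag{2}$$

For $\phi=-\log\det$ we have $\vartheta=-\Sigma$ and $A(\vartheta)U=\Sigma U\Sigma$. BB assign this barrier the modified self-concordance constant $\alpha=1$. That is correct for $q=1$, where $b=|\Delta\vartheta|$.

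Now let $q\ge2$ and take
$$\Sigma=\mathrm{diag}(1,\kappa,\dots,\kappa),\qquad\Sigma'=\mathrm{diag}(1+t,\kappa,\dots,\kappa).$$
For $l\ge2$, the matrix $\tau_l=(e_1e_l^\top+e_le_1^\top)/\sqrt2$ has local norms $\sqrt\kappa$ and $\sqrt{\kappa(1+t)}$ at the two points. Hence
$$\liminf_{t\downarrow0}\frac{b^2}{\|\Delta\vartheta\|^2}\ge\frac{(q-1)\kappa}{4}. \tag{3}$$
So no finite constant $\alpha$ exists, and for large $\kappa$ one step pushes the two laws apart. The noise in an off-diagonal entry scales like the geometric mean of two variances, which is not a Lipschitz function. We now ask whether another mirror map can avoid this.

## 3. Mirror Langevin Sampling and GLMMs

### 3.1. Mirror Maps and Contraction

We use the term *mirror map* for any function satisfying the following assumption. It need not be a barrier or have any symmetry.

**Assumption 3.1.** The function $\phi\in C^2(\Theta)$ has a positive definite Hessian, and $\|\nabla\phi(\theta)\|\to\infty$ as $\theta$ approaches any point of $\partial\Theta$.

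Let $\phi^*$ be the convex conjugate. By Theorem 26.5 of Rockafellar (1970), $\nabla\phi$ is a bijection onto the open convex set $\Theta^*=\operatorname{int}\operatorname{dom}\phi^*$, with inverse $\nabla\phi^*$. We define $A$ and $\|\cdot\|_\vartheta$ as in Section 2, so that $\nabla^2\phi^*=A^{-1}$.

Modified self-concordance and relative strong convexity (Assumptions 4.1 and 4.3 of BB) require constants $\alpha,m>0$ such that, for all $\vartheta=\nabla\phi(\theta)$ and $\vartheta'=\nabla\phi(\theta')$,
$$\big\|\sqrt{A(\vartheta)}-\sqrt{A(\vartheta')}\big\|\le\sqrt\alpha\,\|\vartheta-\vartheta'\|, \tag{MSC}$$
$$\langle\nabla f(\theta)-\nabla f(\theta'),\vartheta-\vartheta'\rangle\ge m\|\vartheta-\vartheta'\|^2. \tag{RSC}$$

We study the update
$$\vartheta\ \mapsto\ \vartheta-\epsilon\,G(\theta)+\sqrt{2\epsilon A(\vartheta)}\,Z,\qquad\theta=\nabla\phi^*(\vartheta), \tag{4}$$
where the gradient estimate $G(\theta)$ is independent of the standard normal vector $Z$. The estimate may be biased.

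**Assumption 3.2.**

1. $D(\theta)\,\mathbb E\|G(\theta)\|$ is bounded on bounded subsets of $\Theta$.
2. If $\xi\in\partial\Theta$ is smooth and $v\perp\mathcal N(\xi)$, then $D(\theta)\,\mathbb E|\langle v,G(\theta)-\mathbb EG(\theta)\rangle|\to0$ as $\theta\to\xi$.

Call $f\in C^1(\Theta)$ *moderate* if $D\|\nabla f\|$ is bounded on bounded sets. The exact gradient of a moderate $f$ satisfies Assumption 3.2.

Unless $\Theta^*=\mathbb R^d$, the update can leave $\Theta^*$. A *completion* of (4) is any Markov kernel $P$ on $\mathbb R^d$ that agrees with (4) at starting points in $\Theta^*$. Thus any rule may be used to continue after an exit. Define
$$L_k=\sup_{x\ne x'}\frac{W_1(P^k(x,\cdot),P^k(x',\cdot))}{\|x-x'\|}.$$
We call $P$ *exponentially contractive* if there are $p\ge1$, $C<\infty$ and $\rho<1$ such that
$$W_p(P^k(x,\cdot),P^k(x',\cdot))\le C\rho^k\|x-x'\|\qquad\text{for all }x,x'\text{ and }k\ge1.$$
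The proof of Lemma C.2 of BB derives an estimate of this form with $p=2$ and $C=1$.

### 3.2. Generalized Linear Mixed Models

Let $\theta=(\beta,\Omega)$, with $\beta$ unconstrained and $\Omega\in\mathbb S^q_{++}$. Group $i$ has a random effect $\gamma_i\sim\mathrm{Normal}_q(0,\Omega^{-1})$ and linear predictors $x_{ij}^\top\beta+z_{ij}^\top\gamma_i$. The response is Gaussian with known dispersion, binomial with logit link, Bernoulli with probit link, or Poisson with log link.

Write $f=\sum_{i=0}^nf_i$, where $f_i$ is the negative marginal log-likelihood of group $i$. We assume that the negative log-prior $f_0$ is moderate, as it is for a normal prior on $\beta$ and a Wishart prior on $\Omega$. SMLD draws a minibatch $\mathcal S$ of size $S$ and uses
$$G(\theta)=\nabla f_0(\theta)-\frac n{SR}\sum_{i\in\mathcal S}\sum_{r=1}^R\nabla_\theta\log p(y_i,\gamma_{ir}\mid\theta),\qquad\gamma_{ir}\sim p(\gamma_i\mid y_i,\theta). \tag{5}$$

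**Lemma 3.3.** In the Wishart model and in these GLMMs, every $f_i$ is moderate, for every dataset. Assumption 3.2 holds for the full gradient, for exact minibatch gradients, and for (5) with any $S,R\ge1$.

The proof is in Section A.5.

## 4. Lower Bounds and the Optimal Mirror Map

### 4.1. A Polyhedral Obstruction

We say that $\phi$ has *logarithmic growth* at $\theta_0\in\partial\Theta$ if, for some $e\in\Theta$,
$$\nu:=\liminf_{t\downarrow0}\frac{\phi(\theta_0+t(e-\theta_0))}{\log(1/t)}<\infty. \tag{6}$$
Concavity of $D$ gives $D(\theta_0+t(e-\theta_0))\ge tD(e)$. Hence a moderate $\phi$ has logarithmic growth at every boundary point.

**Theorem 4.1.** If a mirror map satisfies (MSC) and has logarithmic growth at $\theta_0$, then $\mathcal N(\theta_0)$ is polyhedral.

The proof is in Section A.1. The growth condition cannot be dropped, as the next example shows (Section A.5).

**Proposition 4.2.** The mirror map $\phi(\Omega)=e^{\|\Omega\|^2/2}(\det\Omega)^{-2}$ satisfies (MSC) on $\mathbb S^q_{++}$.

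### 4.2. Impossibility of Contraction

Steep mirror maps do not help the sampler, because they make the drift negligible at distant dual points. Combining this fact with the obstruction above gives a result for all mirror maps.

**Theorem 4.3.** Suppose that some normal cone of $\Theta$ is not polyhedral and that Assumption 3.2 holds. Fix any mirror map, any $\epsilon>0$ and any completion $P$ of (4).

1. Either $L_1=\infty$, or $L_k\ge1$ for every $k\ge1$. In particular, $P$ is not exponentially contractive.
2. Suppose also that $x\mapsto P(x,\cdot)$ is weakly continuous and that $P$ has an invariant law $\pi^S$ with finite mean and $\pi^S(\Theta^*)>0$. Then there are no $C<\infty$ and $\rho<1$ such that $W_1(\mu P^k,\pi^S)\le C\rho^kW_1(\mu,\pi^S)$ for all laws $\mu$ and all $k\ge1$.

The proof is in Section A.2.

**Corollary 4.4.** Let $q\ge2$. In the Wishart model and the GLMMs of Section 3.2, no mirror map satisfies both (MSC) and (RSC), whether (RSC) is imposed on $f$ or on a single $f_i$. With any of the gradients in Lemma 3.3, no mirror map, step size and completion give an exponentially contractive chain.

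Thus, for these models with $q\ge2$, the hypotheses of Theorem 4.4 of BB cannot be met by any choice of mirror map. For cones, the obstruction is exact.

**Theorem 4.5.** Let $\Theta$ be an open convex cone whose closure contains no line. The following are equivalent.

- (a) The closure of $\Theta$ is polyhedral.
- (b) Some self-concordant barrier on $\Theta$ with finite parameter satisfies (MSC).
- (c) Some mirror map and some moderate $f$ with $\int e^{-f}<\infty$ satisfy (MSC) and (RSC).
- (d) For some moderate $f$ with $\int e^{-f}<\infty$, some mirror map and some step size, update (4) with $G=\nabla f$ has an exponentially contractive completion.

Both results are proved in Section A.3.

**Remark.** Theorem 4.3 also covers correlation matrices of size $q\ge3$. Their normal cone at the all-ones matrix is a linear copy of the positive semidefinite cone of size $q-1$.

### 4.3. The Optimal Rate under Bounded Conditioning

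We return to the Wishart model and restrict the starting points to
$$\mathcal K_\kappa=\{\Omega:\kappa^{-1}I\preceq\Omega\preceq I\}.$$
With $\mathcal W$ as in (1), define the one-step contraction rate
$$r(\phi,\epsilon)=1-\sup_{\Omega\ne\Omega'\in\mathcal K_\kappa}\frac{\mathcal W^2(\Omega,\Omega')}{\|\nabla\phi(\Omega)-\nabla\phi(\Omega')\|^2}.$$
This is a $W_2$ version of the coarse curvature of Ollivier (2009). It is the exact rate of the full-batch algorithm. For SMLD, it is the best rate obtainable by sharing the minibatch, as BB do, and coupling the Gaussian steps given that minibatch.

**Theorem 4.6.** Let $q\ge2$, $\kappa\ge4$ and $N\ge q$.

1. Every mirror map and step size satisfy
$$r(\phi,\epsilon)\le\min\Big\{1,\frac{100N}{q\kappa}\Big\}.$$
2. If $N\ge16q\log\kappa$, then the choice
$$\phi(\Omega)=\operatorname{tr}(\Omega\log\Omega-\Omega)-\frac N{8q\kappa}\log\det\Omega,\qquad\epsilon=\frac1{4q\kappa}$$
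gives $r(\phi,\epsilon)\ge N/(N+8q\kappa)$. Its dual space is all of $\mathbb S^q$, so every iterate is positive definite.
3. For $\phi=-\log\det$, some step size gives $r>0$ if $\kappa<N/(2q)$. Every step size gives $r<0$ if $\kappa\ge2N/(q-1)$.

The proof is in Section A.4.

**Remark.** In the range of part 2, the optimal rate is therefore $\min\{1,N/(q\kappa)\}$ up to absolute constants. For $q=1$, the logarithmic barrier with $h=1$ has $r=1-4/N$ for every $\kappa$, so the loss is specific to matrices. Coordinatewise mixtures of entropy and logarithm appear in Table 1 of Zhang et al. (2020).

## 5. Discussion

For moderate targets on pointed cones, the global contraction theory of mirror Langevin algorithms extends exactly as far as polyhedral geometry. For Wishart posteriors, a constant one-step rate is possible only up to condition numbers of order $N/q$.

Our lower bounds do not say that SMLD diverges. They leave open whether the coarse $O(\sqrt{\epsilon n})$ error bound of BB can be proved by other means. They are also consistent with the toy experiment of BB, where the condition number is far below $N/q$.

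We do not cover Metropolis corrections, dependent inner MCMC draws, or metrics other than the Euclidean metric on the dual space. Part 2 of Theorem 4.6 is a one-step statement, and iterating it would require control of exits from $\mathcal K_\kappa$. Finally, we have not determined the optimal rate when $\kappa$ is exponentially large in $N/q$.

## A. Proofs

### A.1. Proof of Theorem 4.1

We prove a stronger statement that allows for gradient noise. Theorem 4.1 is the case $\sigma(\vartheta,v)=\|v\|_\vartheta$.

**Proposition A.1.** Let $\phi$ be a mirror map. Suppose that there are seminorms $\sigma(\vartheta,\cdot)$, $\vartheta\in\Theta^*$, and a constant $\alpha>0$ with the following properties.

- (S1) $|\sigma(\vartheta,v)-\sigma(\vartheta',v)|\le\sqrt\alpha\,\|\vartheta-\vartheta'\|\,\|v\|$.
- (S2) $\|v\|_\vartheta\le\sigma(\vartheta,v)$.
- (S3) If $\xi$ is smooth and $v\perp\mathcal N(\xi)$, then $\sigma(\nabla\phi(\theta),v)\le\|v\|_{\nabla\phi(\theta)}+o(1/D(\theta))$ as $\theta\to\xi$.

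If $\phi$ has logarithmic growth at $\theta_0$, then $\mathcal N(\theta_0)$ is polyhedral.

*Proof.* Translate so that $\theta_0=0$, and write $\mathcal N=\mathcal N(0)$. Subtracting a linear function from $\phi$ translates $\Theta^*$ and preserves the hypotheses, so we may assume $0\in\Theta^*$.

By (S1) and (S2),
$$\sigma(\vartheta,v)\le C(1+\|\vartheta\|)\|v\|,\qquad\|A(\vartheta)\|_{op}\le C_0(1+\|\vartheta\|)^2. \tag{7}$$
Hence $1/(1+\|\nabla\phi\|)$ is $C_0$-Lipschitz on $\Theta$. It vanishes at the boundary, so
$$1/D(\theta)\le C_0(1+\|\nabla\phi(\theta)\|). \tag{8}$$

If $w\in\mathcal N(\xi)$, then $\phi^*(\vartheta+w)\le\phi^*(\vartheta)+\langle w,\xi\rangle<\infty$ for all $\vartheta$ near $0$. Thus every normal cone lies in $\Theta^*$.

Finally, monotonicity gives $\langle\nabla\phi(\theta),\theta'-\theta\rangle\le\langle\nabla\phi(\theta'),\theta'-\theta\rangle$ for all $\theta'\in\Theta$. So every limit of $\nabla\phi(\theta)/\|\nabla\phi(\theta)\|$ as $\theta\to\xi$ lies in $\mathcal N(\xi)$. If $\xi$ is smooth with unit normal $a$, then
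$$\nabla\phi(\theta)/\|\nabla\phi(\theta)\|\to a\qquad\text{as }\theta\to\xi. \tag{9}$$

Call a unit normal vector $a$ *rigid* if $\sigma(Ta,v)=o(T)$ as $T\to\infty$, for every $v\perp a$.

**Step 1: the normal at a smooth point is rigid.** Let $\xi$ be smooth with unit normal $a$. Suppose that $\sigma(Ta,v)\ge3cT$ along a sequence $T\to\infty$, for a unit vector $v\perp a$ and some $c>0$. Choose $\varrho\in(0,1)$ with $\sqrt\alpha\varrho\le c$, and let $B_T$ be the closed ball of radius $\varrho T$ around $Ta$. By (S1), $\sigma(\cdot,v)\ge2cT$ on $B_T\cap\Theta^*$.

On a fixed segment ending at $\xi$, choose $\theta_T$ with $\|\nabla\phi(\theta_T)\|=T$. Then $\theta_T\to\xi$, and $\nabla\phi(\theta_T)=Ta+o(T)$ by (9). Consider the paths
$$\theta_T(t)=\theta_T+tv/T,\qquad\vartheta_T(t)=\nabla\phi(\theta_T(t)).$$
While $\vartheta_T(t)\in B_T$, its speed is at most $9C_0T$ by (7). During that time $\theta_T(t)$ cannot reach $\partial\Theta$, because the gradient stays bounded. For large $T$, the path is therefore defined and remains in $B_T$ up to time $t_0=\varrho/(18C_0)$.

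On $[0,t_0]$ the points $\theta_T(t)$ converge uniformly to $\xi$. By (S3) and (8), $\|v\|_{\vartheta_T(t)}\ge2cT-o(T)\ge cT$. Hence
$$\frac d{dt}\langle\vartheta_T(t),v\rangle=\frac1T\|v\|^2_{\vartheta_T(t)}\ge c^2T.$$
It follows that $\langle\vartheta_T(t_0),v\rangle\ge c^2t_0T-o(T)$, while $\|\vartheta_T(t_0)\|\le2T$. This contradicts (9), since $v\perp a$.

**Step 2: unit vectors on extreme rays of $\mathcal N$ are rigid.** Let $g$ be the gauge function of $\Theta-e$. The set $\partial g(-e)$ is a compact base of $\mathcal N$. By Theorem 25.6 of Rockafellar (1970), it is the convex hull of the compact set of limits of $\nabla g(x_j)$, taken over differentiability points $x_j\to-e$. Each extreme point is therefore such a limit.

By homogeneity, $e+x_j/g(x_j)$ is a smooth boundary point with normal $\nabla g(x_j)$. Thus a unit vector $a$ on an extreme ray of $\mathcal N$ is a limit of rigid vectors $a_j$.

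For a unit vector $v\perp a$, put $v_j=v-\langle v,a_j\rangle a_j$. Then (S1) and (7) give
$$\limsup_{T\to\infty}\frac{\sigma(Ta,v)}T\le\sqrt\alpha\,\|a-a_j\|+C\|v-v_j\|.$$
The right side tends to zero as $j\to\infty$.

**Step 3: chords cannot pass too close to a rigid vector.** Let $a\in\mathcal N$ be rigid, let $w\pm z\in\mathcal N$ with $z\ne0$, and set $\eta=\|w-a\|$. We claim that every unit vector $v\perp a$ satisfies
$$\langle z,v\rangle^2\le4\alpha\nu\,\eta\,(\eta+\|z\|/2). \tag{10}$$

For $u\in\mathcal N$ define $\Lambda_u(T)=-T\langle u,\nabla\phi^*(Tu)\rangle\ge0$. Since $\phi^*(Tu)\ge\langle u,e\rangle-\phi(e/T)$,
$$\int_1^T\Lambda_u(s)\frac{ds}s=\phi^*(u)-\phi^*(Tu)\le\phi(e/T)+\phi^*(u)-\langle u,e\rangle.$$
Add these inequalities for $u=w_\pm:=w\pm z/2$ and use (6). This gives
$$\liminf_{T\to\infty}\{\Lambda_{w_+}(T)+\Lambda_{w_-}(T)\}\le2\nu. \tag{11}$$

Let $\psi_T(t)=\phi^*(T(w+tz))$. Because $w_++z/2\in\mathcal N$, we have $\langle z,\theta\rangle\le-2\langle w_+,\theta\rangle$ on $\Theta$. Hence $\psi_T'(\frac12)\le2\Lambda_{w_+}(T)$. Similarly, $-\psi_T'(-\frac12)\le2\Lambda_{w_-}(T)$.

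Set $\eta_T=\eta+\sigma(Ta,v)/(\sqrt\alpha T)$, which is positive and tends to $\eta$. By Cauchy–Schwarz, (S2) and (S1),
$$\psi_T''(t)=T^2\langle z,A(T(w+tz))^{-1}z\rangle\ge\frac{T^2\langle z,v\rangle^2}{\|v\|^2_{T(w+tz)}}\ge\frac{\langle z,v\rangle^2}{\alpha(\eta_T+|t|\,\|z\|)^2}.$$
Integration over $[-\frac12,\frac12]$ yields
$$\frac{\langle z,v\rangle^2}{\alpha\,\eta_T(\eta_T+\|z\|/2)}\le2\Lambda_{w_+}(T)+2\Lambda_{w_-}(T).$$
Together with (11), this proves (10).

**Step 4: there are finitely many extreme rays.** Otherwise there are distinct unit vectors $a_j$ on extreme rays that converge to some $a_\infty\in\mathcal N$. Write $a_j=a_\infty+\delta_ju_j$ with $\|u_j\|=1$. Passing to a subsequence, we may assume that $0<\delta_j\le\delta_{j-1}/2$ and that $u_j$ converges. Its limit is orthogonal to $a_\infty$.

Apply (10) with $a=a_j$, $z=\delta_ju_{j-1}$ and $w=a_\infty+z$. This is allowed because $w-z=a_\infty$ and $w+z$ lies on the segment $[a_\infty,a_{j-1}]$. Here
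$$\eta=\delta_j\|u_{j-1}-u_j\|=o(\delta_j).$$
Choose $v$ along the component of $z$ orthogonal to $a_j$. The left side of (10) is then $\delta_j^2(1-o(1))$, while the right side is $o(\delta_j^2)$. This is a contradiction.

A cone with a compact base and finitely many extreme rays is polyhedral. ∎

### A.2. Proof of Theorem 4.3

We need two supporting lemmas.

**Lemma A.2.** Under Assumption 3.2, if $L_1<\infty$, then seminorms satisfying (S1)–(S3) exist.

*Proof.* For $\vartheta\in\Theta^*$, let $X,X'$ be independent with law $P(\vartheta,\cdot)$, and define
$$\sigma(\vartheta,v)=\sqrt{\pi/(8\epsilon)}\ \mathbb E|\langle v,X-X'\rangle|.$$
Two independent copies of an optimal $W_1$ coupling give (S1) with $\sqrt\alpha=2(L_1+1)\sqrt{\pi/(8\epsilon)}$.

The variable $\langle v,X-X'\rangle$ is the sum of a $\mathrm{Normal}(0,4\epsilon\|v\|_\vartheta^2)$ variable and an independent centered gradient term. Jensen's inequality and the triangle inequality give
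$$\|v\|_\vartheta\le\sigma(\vartheta,v)\le\|v\|_\vartheta+\sqrt{\pi\epsilon/2}\ \mathbb E|\langle v,G-\mathbb EG\rangle|.$$
This proves (S2) and (S3). ∎

The next lemma uses the standard device of touching a function from above.

**Lemma A.3.** If a mirror map is not moderate, there are a bounded sequence $\theta_j\in\Theta$ and numbers $M_j\to\infty$ such that $\vartheta_j=\nabla\phi(\theta_j)$ satisfies
$$\|\vartheta_j\|\ge M_j/D(\theta_j),\qquad\|A(\vartheta_j)\|_{op}\le2\|\vartheta_j\|^2/M_j.$$

*Proof.* Fix $x\in\Theta$ with $\nabla\phi(x)\ne0$. Put $\varrho=D(x)/2$ and $M=\varrho\|\nabla\phi(x)\|/4$. By hypothesis, $M$ is unbounded as $x$ ranges over some bounded set.

On the open ball of radius $\varrho$ around $x$, let
$$\Psi(\theta)=-M\log(1-\|\theta-x\|^2/\varrho^2).$$
The function $\phi-\Psi$ attains its maximum at an interior point $\theta$. Compare with the point at distance $\varrho/2$ from $x$ in the direction $\nabla\phi(x)$. Convexity and $\Psi\ge0$ give
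$$\phi(\theta)-\phi(x)\ge2M-M\log(4/3)\ge M.$$
With $\vartheta=\nabla\phi(\theta)$, convexity then gives $\langle\vartheta,\theta-x\rangle\ge M$. Hence $\|\vartheta\|\ge M/\varrho\ge M/D(\theta)$.

At the maximum, $\vartheta=\nabla\Psi(\theta)=\omega(\theta-x)$, where $\omega=2M/(\varrho^2-\|\theta-x\|^2)$. Thus $\|\vartheta\|^2=\omega\langle\vartheta,\theta-x\rangle\ge\omega M$. The second-order condition gives
$$A(\vartheta)\preceq\nabla^2\Psi(\theta)=\omega I+\vartheta\vartheta^\top/M\preceq(2\|\vartheta\|^2/M)I.\qquad∎$$

**Part 1.** Suppose that $L_1<\infty$. By Lemma A.2 and Proposition A.1, $\phi$ does not have logarithmic growth at a point with non-polyhedral normal cone. So $\phi$ is not moderate.

Take $\vartheta_j$ from Lemma A.3. Then $\|\vartheta_j\|\to\infty$, and
$$W_1(P(\vartheta_j,\cdot),\delta_{\vartheta_j})\le\epsilon\,\mathbb E\|G(\theta_j)\|+\sqrt{2\epsilon\operatorname{tr}A(\vartheta_j)}=o(\|\vartheta_j\|).$$
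By Kantorovich duality, $P$ expands $W_1$ distances between laws by a factor of at most $L_1$. For each fixed $k$, telescoping gives
$$W_1(P^k(\vartheta_j,\cdot),\delta_{\vartheta_j})\le(1+L_1+\dots+L_1^{k-1})\,o(\|\vartheta_j\|).$$
Fix $\bar\vartheta\in\Theta^*$. The same telescoping shows that $W_1(P^k(\bar\vartheta,\cdot),\delta_{\bar\vartheta})$ is finite. Therefore
$$\|\vartheta_j-\bar\vartheta\|\le o(\|\vartheta_j\|)+L_k\|\vartheta_j-\bar\vartheta\|+O(1),$$
which forces $L_k\ge1$. Since $W_1\le W_p$, exponential contractivity is impossible.

**Part 2.** Suppose that the bound holds. The Gaussian noise is nondegenerate and $\pi^S(\Theta^*)>0$, so $\pi^S$ has full support. Let $\zeta,\zeta'$ be its conditional laws on small balls around $x,x'$.

For small $t>0$, the measure $\mu=\pi^S+t(\zeta-\zeta')$ is a probability law. By duality, $W_1$ is a norm of the difference of its arguments. Hence
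$$W_1(\zeta P^k,\zeta'P^k)\le C\rho^kW_1(\zeta,\zeta').$$
Shrink the balls, using weak continuity of $P^k$ and lower semicontinuity of $W_1$. We obtain $L_k\le C\rho^k$ for all $k$, contradicting part 1. ∎

### A.3. Proofs of Corollary 4.4 and Theorem 4.5

By Cauchy–Schwarz, (RSC) implies
$$\|\nabla\phi(\theta)-\nabla\phi(e)\|\le\|\nabla f(\theta)-\nabla f(e)\|/m. \tag{12}$$
So a mirror map satisfying (RSC) for a moderate function is itself moderate.

**Corollary 4.4.** At $\Omega=0$ the normal cone is a copy of the negative semidefinite cone, which is not polyhedral for $q\ge2$. The first claim follows from Lemma 3.3, (12) and Theorem 4.1. The second follows from Lemma 3.3 and Theorem 4.3. ∎

**Theorem 4.5: necessity of (a).** The normal cone at the apex is the polar cone, which is polyhedral exactly when (a) holds.

A barrier with parameter $\nu$ satisfies $\langle\nabla\phi(\theta),\theta'-\theta\rangle\le\nu$ for $\theta'\in\overline\Theta$ (Nesterov & Nemirovskii, 1994, Section 2.3). Taking $\theta'=0$ and integrating along a ray gives $\phi(te)\le\phi(e)+\nu\log(1/t)$. So (b) implies (a) by Theorem 4.1.

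Statement (c) implies (a) by (12) and Theorem 4.1. Statement (d) implies (a) by Theorem 4.3.

**Theorem 4.5: sufficiency of (a).** Write $\Theta=\{\theta:\langle a_j,\theta\rangle>0,\ j\le J\}$ with unit vectors $a_j$. The matrix $X$ with rows $a_j^\top$ has full column rank. Take the self-concordant barrier $\phi=-\sum_j\log\langle a_j,\theta\rangle$, and set $t_j=1/\langle a_j,\theta\rangle$.

With $\Gamma=\operatorname{diag}(t_j^2)$ we have $A=X^\top\Gamma X$. The Jacobian of $t$ with respect to $\vartheta$ is $-\Gamma X(X^\top\Gamma X)^{-1}$. Stewart (1989) proves that such matrices are bounded uniformly over all positive diagonal $\Gamma$. Hence $t$ is Lipschitz on the convex set $\Theta^*$.

Write $|B|=(B^\top B)^{1/2}$, so that $\sqrt A=|\operatorname{diag}(t)X|$. The inequality $\||B|-|B'|\|\le\sqrt2\|B-B'\|$ of Araki & Yamagami (1981) now gives (MSC) for some $\alpha$. This proves (b).

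Choose $m>\alpha$, $c=\sum_ja_j$ and $f=\langle c,\cdot\rangle+m\phi$. Then $f$ is moderate, $e^{-f}$ is integrable, and $\nabla f=c+m\vartheta$. This proves (c).

For (d), extend the drift $c+m\vartheta$ to $\mathbb R^d$. Extend $\sqrt A$ continuously to $\overline{\Theta^*}$ and compose it with the projection onto that set. Under synchronous coupling, one step multiplies the mean squared distance by at most $(1-\epsilon m)^2+2\epsilon\alpha$. This is less than one for small $\epsilon$. ∎

### A.4. Proof of Theorem 4.6

**Part 1.** Clearly $r\le1$, and we may assume $r>0$. Expanding (1) shows that all pairs in $\mathcal K_\kappa$ satisfy
$$r\|\Delta\vartheta\|^2+\frac{4h}Nb^2\le2h\|\Delta\vartheta\|\,\|\Delta\Sigma\|.$$
Consequently,
$$\|\Delta\vartheta\|\le\frac{2h}r\|\Delta\Sigma\|,\qquad b^2\le\frac{hN}{4r}\|\Delta\Sigma\|^2. \tag{13}$$

Let $HU=\Sigma U\Sigma$. Letting $\Omega'\to\Omega$ in (1) gives $\|AU-hHU\|\le\|AU\|$ in the interior of $\mathcal K_\kappa$. Every generalized eigenvalue $\lambda$ with $HU=\lambda AU$ therefore has $h\lambda\le2$. By continuity,
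$$A\succeq\tfrac h2H\qquad\text{on }\mathcal K_\kappa. \tag{14}$$

Let $(u,v_2,\dots,v_q)$ be a uniformly random orthonormal basis. For $s\in\{\frac14,\frac12\}$ define
$$\Omega_s=\kappa^{-1}I+s\,uu^\top\in\mathcal K_\kappa,\qquad\tau_l=\frac{uv_l^\top+v_lu^\top}{\sqrt2},\qquad a_s=\mathbb E\langle\tau_l,\nabla^2\phi(\Omega_s)\tau_l\rangle.$$
The number $a_s$ does not depend on $l$.

Replace $u$ by $u\cos t+v_l\sin t$. This does not change $\mathbb E\phi(\Omega_s)$. At $t=0$ we have $\dot\Omega_s=\sqrt2s\tau_l$ and $\ddot\Omega_s=2s(v_lv_l^\top-uu^\top)$. The vanishing of the second derivative gives
$$s\,a_s=\mathbb E\langle\nabla\phi(\Omega_s),uu^\top-v_lv_l^\top\rangle. \tag{15}$$

For the pair $\Omega_{1/4},\Omega_{1/2}$ we have $\|\Delta\Sigma\|\le2$. By (13), $\|\Delta\vartheta\|\le4h/r$ and $b^2\le hN/r$. Subtracting the two instances of (15) yields
$$a_{1/2}\le\tfrac12a_{1/4}+8\sqrt2\,h/r.$$
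At $\Omega_{1/4}$ we have $\langle\tau_l,H\tau_l\rangle=\kappa/(\kappa^{-1}+\frac14)\ge2\kappa$. So $a_{1/4}\ge h\kappa$ by (14).

If $r\kappa<100$, the claim follows from $N\ge q$. Otherwise $a_{1/2}\le0.64\,a_{1/4}$. Then (2) and the triangle inequality in $L^2$ give
$$\frac{hN}r\ge\mathbb E\,b^2\ge(q-1)\big(\sqrt{a_{1/4}}-\sqrt{a_{1/2}}\big)^2\ge\frac{(q-1)h\kappa}{25}.$$
Hence $r\le50N/(q\kappa)$.

**Part 2.** Here $h=N/(8q\kappa)$ and $\nabla\phi(\Omega)=-\log\Sigma-h\Sigma$. The function $x\mapsto\log x+hx$ maps $(0,\infty)$ onto $\mathbb R$, so $\Theta^*=\mathbb S^q$.

Let $X_s=(\Omega+sI)^{-1/2}$, and let $\mathfrak m$ be Lebesgue measure on $[0,\infty)$ plus an atom of mass $h$ at $0$. The integral formula for the derivative of the matrix logarithm gives
$$AU=\int X_s^2UX_s^2\,\mathfrak m(ds).$$
Thus $\int X_s\,Z(ds)\,X_s$ has covariance $A$, where $Z(ds)$ is $\mathbb S^q$-valued white noise with intensity $\mathfrak m$. Using the same noise at $\Omega$ and $\Omega'$, we obtain
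$$b^2\le\int\|X_s\otimes X_s-X_s'\otimes X_s'\|^2\,\mathfrak m(ds)\le\int\frac{4q}{s+\kappa^{-1}}\|X_s-X_s'\|^2\,\mathfrak m(ds). \tag{16}$$
The second inequality uses $\|X_s\|^2,\|X_s'\|^2\le q/(s+\kappa^{-1})$.

Let $(\lambda_i,u_i)$ and $(\lambda_j',u_j')$ be the eigenpairs of $\Sigma$ and $\Sigma'$, and set $w_{ij}=\langle u_i,u_j'\rangle^2$. For any scalar function $F$,
$$\|F(\Sigma)-F(\Sigma')\|^2=\sum_{i,j}w_{ij}\{F(\lambda_i)-F(\lambda_j')\}^2. \tag{17}$$
Put $x_{ij}=|\log\lambda_i-\log\lambda_j'|$ and $y_{ij}=|\lambda_i-\lambda_j'|$. All eigenvalues are at least one, so $x_{ij}\le y_{ij}$. Cauchy–Schwarz applied to $\int\lambda^{-1/2}d\lambda$ gives $(\lambda_i^{1/2}-\lambda_j'^{1/2})^2\le x_{ij}y_{ij}/4$.

For $\omega\in(0,1]$, the derivative of $(\omega+s)^{-1/2}$ is at most $(1+s)^{-3/2}$ times that of $\omega^{-1/2}$ in absolute value. By (17),
$$\|X_s-X_s'\|^2\le\tfrac14(1+s)^{-3}\sum_{i,j}w_{ij}x_{ij}y_{ij}.$$
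Also, for $\kappa\ge4$,
$$\int_0^\infty\frac{ds}{(s+\kappa^{-1})(1+s)^3}\le\log(1+\kappa)+\tfrac18\le2\log\kappa.$$
Substituting in (16) gives
$$b^2\le q(h\kappa+2\log\kappa)\sum_{i,j}w_{ij}x_{ij}y_{ij}\le\frac N4\sum_{i,j}w_{ij}x_{ij}y_{ij}.$$
Since $\Delta\vartheta+h\Delta\Sigma=-\Delta\log\Sigma$, equations (1) and (17) yield
$$\mathcal W^2\le\sum_{i,j}w_{ij}\,x_{ij}(x_{ij}+hy_{ij})\le\frac1{1+h}\sum_{i,j}w_{ij}(x_{ij}+hy_{ij})^2=\frac{\|\Delta\vartheta\|^2}{1+h}.$$
Therefore $r\ge h/(1+h)=N/(N+8q\kappa)$.

**Part 3.** For $-\log\det$, the argument for (16) applies with $\mathfrak m$ a unit atom at $0$. It gives $b^2\le q\kappa\|\Delta\Sigma\|^2$. Combining this with (1) and (3),
$$(1-h)^2+\frac{h(q-1)\kappa}N\le1-r\le(1-h)^2+\frac{4hq\kappa}N.$$
Both claims follow. ∎

### A.5. Miscellaneous Proofs

**Proof of Lemma 3.3.** Here $D(\theta)=\lambda_{\min}(\Omega)$. In the Wishart model, each gradient is a bounded term plus a fixed multiple of $\Sigma$, and $G-\mathbb EG$ is bounded. The claims follow.

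For a GLMM, restrict $\theta$ to a bounded set, fix a group, and write $\ell(\gamma)=\log p(y_i\mid\beta,\gamma)$. In all four models, $\ell$ is smooth, concave and bounded above, and
$$\|\nabla_\beta\ell\|\le C(1+\|\gamma\|+|\ell|).$$
Indeed, the derivative in the linear predictor is bounded for the logit model and grows at most linearly for the Gaussian and probit models. For the Poisson model, the sum of the conditional means is at most $|\ell|+C(1+\|\gamma\|)$.

The conditional density of $\gamma$ is proportional to $\exp\{\ell(\gamma)-\gamma^\top\Omega\gamma/2\}$. Integration by parts and concavity give
$$q=\mathbb E[\gamma^\top\Omega\gamma-\langle\gamma,\nabla\ell(\gamma)\rangle]\ge\mathbb E[\gamma^\top\Omega\gamma]-\mathbb E\ell(\gamma)+\ell(0).$$
Since $\ell$ is bounded above, $\mathbb E[\gamma^\top\Omega\gamma]+\mathbb E|\ell|\le C$. It follows that $\mathbb E\|\gamma\|^2\le C/D$ and $\mathbb E\|\nabla_\beta\ell\|\le C/\sqrt D$.

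The negative complete-data score is $(-\nabla_\beta\ell,\frac12(\gamma\gamma^\top-\Sigma))$, so its expected norm is at most $C/D$. By Fisher's identity its mean is $\nabla f_i$. This proves that $f_i$ is moderate and gives part 1 of Assumption 3.2.

At a smooth boundary point, $\Omega$ has a one-dimensional kernel, spanned by a unit vector $u$. A tangent vector $(v_\beta,U)$ satisfies $u^\top Uu=0$. As $\theta$ approaches this point, $\sqrt D\,\Sigma^{1/2}\to uu^\top$. Therefore
$$D\,\mathbb E|\langle U,\gamma\gamma^\top-\Sigma\rangle|\le\|D\,\Sigma^{1/2}U\Sigma^{1/2}\|_{op}\,\big(\mathbb E[\gamma^\top\Omega\gamma]+q\big)\to0.$$
The $\beta$ component contributes $O(\sqrt D)$ after multiplication by $D$, and the prior term is deterministic. This proves part 2 for (5). Jensen's inequality gives it for exact minibatch gradients. ∎

**Proof of Proposition 4.2.** Write $\phi=e^F$ with $F=\|\Omega\|^2/2-2\log\det\Omega$. Then $A=\phi Q$, where $Q=\nabla^2F+\nabla F\otimes\nabla F\succeq I$.

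The function $F$ is self-concordant, so $|\nabla^3F[u,v,w]|$ is at most twice the product of the three norms induced by $\nabla^2F$. The product rule gives
$$|\nabla^3\phi[u,v,w]|\le6\phi^{-1/2}\|u\|_\vartheta\|v\|_\vartheta\|w\|_\vartheta.$$
A unit dual direction $z$ corresponds to $w=A^{-1}z$. The derivative of $A$ in that direction is therefore $A^{1/2}MA^{1/2}$, with $\|M\|_{op}\le6\phi^{-1/2}\|A^{-1}\|_{op}^{1/2}$.

Let $s_i$ be the eigenvalues of $\sqrt A$. In an eigenbasis, the derivative of $\sqrt A$ has entries $s_is_jM_{ij}/(s_i+s_j)$. Their absolute values are at most $6(\|Q\|_{op}/\phi)^{1/2}$.

In terms of the eigenvalues $\omega_i$ of $\Omega$, we have $\|Q\|_{op}\le C\max_i(\omega_i^2+\omega_i^{-2})$. Each factor of $\phi=\prod_ie^{\omega_i^2/2}\omega_i^{-2}$ is at least $\max\{1,\omega_i^{-2}+\omega_i^2/8\}$. Hence $\|Q\|_{op}\le C\phi$, and $\sqrt A$ has a bounded derivative on the convex set $\Theta^*$. ∎
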